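# Urnings revisited: A short proof of reversibility by exchanging balls

Claude

*Autonomous unpublished manuscript*

The Urnings algorithm rates players in paired comparisons by the numbers of green balls in finite urns. Bolsinova et al. (2022) showed that, for fixed true parameters and a known matchmaking rule that makes the chain irreducible, the ratings form a reversible ergodic Markov chain. Its limit is a product of binomial distributions conditioned on their sum. We give a simpler proof of this theorem under the same assumptions. If the urns are filled at random, a ball taken out and the ball that replaces it are independent and identically distributed. Exchanging the two reverses the update, and detailed balance follows. The proof uses no binomial identities, no list of transition probabilities and no preliminary two-player case. It also applies to unequal urn sizes, and to games with draws when the simulated balls are sampled without replacement.

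**KEYWORDS**
Detailed balance, exchangeable pairs, paired comparisons, rating system

## 1 | INTRODUCTION

Many systems learn about their participants by comparing two at a time. Chess players meet opponents, customers judge products, and learners attempt exercises. A common model for all three (Bradley and Terry, 1952; Rasch, 1960) gives participant $k$ a parameter $\pi_k\in(0,1)$ and sets

$$\Pr(i\text{ beats }j)=\frac{\pi_i(1-\pi_j)}{\pi_i(1-\pi_j)+(1-\pi_i)\pi_j}.\tag{1}$$

A rating system estimates these parameters as the outcomes arrive, and often uses its estimates to decide who meets whom next.

The best known system is that of Elo (1978), studied as a Markov chain by Aldous (2017). Choosing opponents by their current Elo ratings can greatly change the spread of those ratings (Nozawa, 2026). The Urnings algorithm (Bolsinova et al., 2022; see also Hofman et al., 2020) corrects for such adaptive matchmaking and has an explicit invariant distribution, from which standard errors can be obtained. It has been extended to continuous responses (Deonovic et al., 2020) and to several abilities at once (Bolsinova, Brinkhuis, Hofman and Maris, 2022).

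The central result is Theorem 4 of Bolsinova et al. (2022), whose manuscript numbering we follow. Their proof, the only one of this statement known to us, is a calculation. For two players they list the possible proposals with their probabilities and apply two identities for binomial coefficients, which brings both sides of the balance equation to a common closed form. They then carry that form over to random and to adaptive tournaments.

In this paper we replace the calculation by one symmetry, which treats all outcomes and any number of players at once. The tools are classical. Redrawing a summand of a sum of independent variables is the basic exchangeable pair of Stein (1986). Writing an accepted probability flow as a symmetric minimum is the standard argument for the Metropolis–Hastings algorithm (Hastings, 1970; Tierney, 1998). Swapping auxiliary variables so that an uncomputable factor cancels underlies the exchange algorithm (Murray et al., 2006), and Neklyudov et al. (2020) treat such swaps in general. Chains that swap individual Bernoulli variables with a fixed sum were studied by Chen et al. (1994) and Heng et al. (2020). The description of the update as a replacement of balls is due to the authors of Urnings. Our contribution is to turn that description into the proof.

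Section 2 defines the algorithm and states the theorems, Section 3 works through an example, and Section 4 compares the two proofs. The proofs are in Appendix A, and Appendix B treats more general games.

## 2 | METHODS

### 2.1 | The Urnings algorithm

There are $N\ge2$ players with fixed parameters $\pi_1,\dots,\pi_N\in(0,1)$. Player $k$ has an urn with $n\ge1$ balls, of which $r_k$ are green (coded 1) and the rest red (coded 0). For a chosen total $r_+\in\{1,\dots,nN-1\}$, the state space is

$$S=\Big\{\mathbf r\in\{0,\dots,n\}^N:\ \sum_k r_k=r_+\Big\}.$$

For each $\mathbf r\in S$, the matchmaking rule $p_X(i,j\mid\mathbf r)$ is a probability distribution on the pairs $i<j$. Write $D_{ij}(\mathbf r)=r_i(n-r_j)+(n-r_i)r_j$. One step from $\mathbf r$ is as follows.

1. **Matchmaking.** Select $(i,j)$ with probability $p_X(i,j\mid\mathbf r)$.
2. **Real game.** Draw independent $Y_i\sim\text{Bernoulli}(\pi_i)$ and $Y_j\sim\text{Bernoulli}(\pi_j)$, repeating until they differ. The player with the green ball wins, in agreement with Equation 1.
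3. **Simulated game.** Independently, draw $Y_i^*\sim\text{Bernoulli}(r_i/n)$ and $Y_j^*\sim\text{Bernoulli}(r_j/n)$ in the same way, repeating until they differ.
4. **Proposal.** Put $s_k=r_k+Y_k-Y_k^*$ for $k\in\{i,j\}$, and $s_k=r_k$ otherwise.
5. **Acceptance.** Move to $\mathbf s$ with probability

$$\min\left\{1,\ \frac{D_{ij}(\mathbf r)}{D_{ij}(\mathbf s)}\,\frac{p_X(i,j\mid\mathbf s)}{p_X(i,j\mid\mathbf r)}\right\},\tag{2}$$

and otherwise stay at $\mathbf r$.

If $D_{ij}(\mathbf r)=0$, the two urns hold a single colour and Step 3 cannot end. The original description leaves this case open. We keep the state unchanged, a convention that is not needed if such pairs are never selected.

Every proposal replaces two balls of different colours by two balls of different colours. Hence $\mathbf s\in S$ and $D_{ij}(\mathbf s)>0$, so Equation 2 is well defined. Let $P$ be the resulting transition matrix on $S$.

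### 2.2 | Tournament with N players

Define the product of binomial distributions and its conditional version on $S$:

$$b(\mathbf r)=\prod_{k=1}^N\binom n{r_k}\pi_k^{r_k}(1-\pi_k)^{n-r_k},\qquad p_{\boldsymbol\pi}(\mathbf r)=\frac{b(\mathbf r)}{\sum_{\mathbf s\in S}b(\mathbf s)}.\tag{3}$$

**Theorem 1** (Bolsinova et al., 2022, Theorem 4) *In the setting of Section 2.1, every matchmaking rule gives detailed balance:*

$$p_{\boldsymbol\pi}(\mathbf r)P(\mathbf r,\mathbf s)=p_{\boldsymbol\pi}(\mathbf s)P(\mathbf s,\mathbf r)\qquad(\mathbf r,\mathbf s\in S).$$

*If $P$ is irreducible, then it is a reversible ergodic chain, and $P^t(\mathbf r,\cdot)\to p_{\boldsymbol\pi}$ from every starting state $\mathbf r$.*

The proof is in Section A.1. The idea is that $b$ describes urns filled with independent balls of the kind used in the real game. For such urns, the simulated game and the real game are two copies of one experiment, so the states before and after the replacement are exchangeable. Matchmaking and repetition until the colours differ multiply the chance of a move by a factor that depends on the starting state. Step 5 replaces this factor by the smaller of its values at the two ends of the move, which restores the symmetry.

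### 2.3 | Random matchmaking and two players

The first three theorems of Bolsinova et al. (2022) now come afterwards, as consequences. Part (a) below contains their Theorems 2 and 3, and part (b) contains their Theorem 1.

**Theorem 2** *In the setting of Section 2.1, the following hold.*

*(a) If every pair has positive selection probability in every state, then $P$ is reversible and ergodic with limit $p_{\boldsymbol\pi}$.*

*(b) If $N=2$ and every proposal is accepted, then the resulting chain is reversible and ergodic, with limit proportional to $D_{12}(\mathbf r)b(\mathbf r)$ on $S$.*

The proof is in Section A.2.

## 3 | RESULTS

A small example shows the exchange at work. Take $N=n=r_+=2$, $\pi_1=2/3$ and $\pi_2=1/2$. Write G for green and R for red. List the two balls in each urn, with the ball to be removed first, and put the incoming real ball after a bar. The move from $(0,2)$ to $(1,1)$ and its reverse arise as follows.

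| Move | Player 1 | Player 2 | Probability of these six colours |
|---|---|---|---|
| $(0,2)\to(1,1)$ | RR ∣ G | GG ∣ R | $1/108$ |
| $(1,1)\to(0,2)$ | GR ∣ R | RG ∣ G | $1/108$ |

The rows are equally likely because each player has the same three independent balls in a different order.

As a check, order the states as $(0,2),(1,1),(2,0)$. The algorithm and Equation 3 give

$$P=\begin{pmatrix}1/3&2/3&0\\1/12&3/4&1/6\\0&1/3&2/3\end{pmatrix},\qquad p_{\boldsymbol\pi}=\frac1{13}(1,8,4).$$

The balance equations reduce to $1\cdot\frac23=8\cdot\frac1{12}$ and $8\cdot\frac16=4\cdot\frac13$.

## 4 | DISCUSSION

The original proof evaluates the probability flow in both directions and finds the same value. The present proof never evaluates it. Neither the binomial formula nor the winning probability in Equation 1 is used, and it does not matter who wins either game. The proof also accounts for the two factors in Equation 2: together they correct for how often a pair is selected, relative to how likely its simulated game is to end at a given attempt.

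Since the rules of the game play no role, the same argument covers the games in Appendix B, where a direct calculation would need more cases. We include these to show the reach of the proof and claim no priority over the extensions cited in Section 1, whose derivations we have not compared in detail. Like the original theorem, our results concern fixed parameters and known matchmaking probabilities. They give no explicit mixing time.

## A | THEOREM PROOFS

We use one external result, the convergence theorem for finite Markov chains, which the original proof also needs. It states that if a finite chain is irreducible and aperiodic and has stationary distribution $p$, then its law converges to $p$ from every starting state (Levin and Peres, 2017, Theorem 4.9).

### A.1 | Proof of Theorem 1

Fix a pair $i<j$. Let $P_{ij}(\mathbf r,\mathbf s)$ be the probability that, from $\mathbf r$, this pair is selected and the chain moves to $\mathbf s$.

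**The exchange.** Fill each urn $k$ with $n$ numbered balls, independently green with probability $\pi_k$. The vector $\mathbf R$ of green counts has law $b$. Let $Y^*=(Y_i^*,Y_j^*)$ be the colours of the first balls in urns $i$ and $j$, and let $Y$ be a copy of $Y^*$ independent of all the urns. Let $\tilde{\mathbf R}$ be the counts after $Y^*$ is replaced by $Y$, and let $E=\{Y_i\ne Y_j,\ Y_i^*\ne Y_j^*\}$.

Exchanging $Y$ and $Y^*$ preserves the joint law of all the colours, preserves $E$, and interchanges $\mathbf R$ and $\tilde{\mathbf R}$. Therefore

$$W(\mathbf r,\mathbf s):=\Pr(\mathbf R=\mathbf r,\ \tilde{\mathbf R}=\mathbf s,\ E)=W(\mathbf s,\mathbf r).\tag{4}$$

**Detailed balance.** Given $\mathbf R=\mathbf r$, the green balls occupy uniformly random positions, independently across urns. So $Y^*$ is one attempt at the simulated game, and $Y$ is an independent attempt at the real game. Repeating each until its colours differ amounts to conditioning on $E$. Thus the proposal has law $\Pr(\tilde{\mathbf R}=\cdot\mid\mathbf R=\mathbf r,E)$, and

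$$\Pr(E\mid\mathbf R=\mathbf r)=\kappa D_{ij}(\mathbf r),\qquad\text{where }\kappa=\Pr(Y_i\ne Y_j)/n^2>0.$$

Put $c(\mathbf r)=p_X(i,j\mid\mathbf r)/\Pr(E\mid\mathbf R=\mathbf r)$, with $c(\mathbf r)=0$ if the denominator vanishes. Since $\kappa$ cancels, Equation 2 equals $\min\{1,c(\mathbf s)/c(\mathbf r)\}$. For distinct $\mathbf r,\mathbf s\in S$ with $c(\mathbf r)>0$, it follows that

$$\begin{aligned}
b(\mathbf r)P_{ij}(\mathbf r,\mathbf s)
&=b(\mathbf r)\,p_X(i,j\mid\mathbf r)\Pr(\tilde{\mathbf R}=\mathbf s\mid\mathbf R=\mathbf r,E)\,\min\{1,c(\mathbf s)/c(\mathbf r)\}\\
&=W(\mathbf r,\mathbf s)\,\min\{c(\mathbf r),c(\mathbf s)\}.
\end{aligned}\tag{5}$$

If $c(\mathbf r)=0$, the first and last expressions are both zero. The last expression is symmetric by Equation 4. Summing over pairs and normalising $b$ on $S$ gives detailed balance, so $p_{\boldsymbol\pi}$ is stationary.

**Convergence.** Whenever the simulated game ends, the real game has the same outcome with positive probability, and otherwise the state is kept by convention. So $P(\mathbf r,\mathbf r)>0$ for every $\mathbf r$, and $P$ is aperiodic. If $P$ is irreducible, the convergence theorem applies. ∎

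### A.2 | Proof of Theorem 2

(a) By Theorem 1, only irreducibility is needed. For distinct $\mathbf r,\mathbf s\in S$, choose $k,l$ with $r_k<s_k$ and $r_l>s_l$. Then $r_k<n$ and $r_l>0$. With positive probability this pair is selected, $k$ wins the real game, $l$ wins the simulated game, and the proposal is accepted. This lowers $\sum_m|r_m-s_m|$ by two, so finitely many such steps lead to $\mathbf s$.

(b) Since $0<r_+<2n$, we have $D_{12}>0$ on $S$. The transition matrix is $Q(\mathbf r,\mathbf s)=\Pr(\tilde{\mathbf R}=\mathbf s\mid\mathbf R=\mathbf r,E)$. Hence $\kappa D_{12}(\mathbf r)b(\mathbf r)Q(\mathbf r,\mathbf s)=W(\mathbf r,\mathbf s)$, which is symmetric. Irreducibility follows as in (a), and aperiodicity and convergence as in Section A.1. ∎

## B | GENERALISATION TO POLYTOMOUS OUTCOMES

Let urn $k$ have size $n_k$, and redefine $S$, $b$ and $p_{\boldsymbol\pi}$ accordingly. Consider a finite collection of games. Each game $g$ specifies a number $m_k\in\{0,\dots,n_k\}$ of balls for each player and a function $h$ from their ordered colour patterns to $[0,1]$. We require that $h$ is not identically zero and that all patterns with $h>0$ contain the same total number of green balls.

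A real attempt draws $m_k$ independent $\text{Bernoulli}(\pi_k)$ balls for each player $k$. A simulated attempt draws $m_k$ balls in order, *without replacement*, from each urn $k$. An attempt with pattern $y$ is kept with probability $h(y)$, and is otherwise discarded and started afresh. Let $D_g(\mathbf r)$ be the probability that a simulated attempt is kept.

From $\mathbf r$, select $g$ with probability $p_X(g\mid\mathbf r)$. If $D_g(\mathbf r)=0$, stay. Otherwise, propose to replace the kept simulated balls by the kept real balls, and accept as in Equation 2 with $g$ in place of $(i,j)$.

**Theorem 3** *For fixed parameters in $(0,1)$, this chain satisfies detailed balance with respect to $p_{\boldsymbol\pi}$. If it is irreducible, then it is ergodic with limit $p_{\boldsymbol\pi}$.*

*Proof.* Fix $g$ and fill the urns as in Section A.1. Let $Y^*$ be the colours of the first $m_k$ balls of each urn $k$, let $Y$ be a copy independent of the urns, and define $\tilde{\mathbf R}$ by replacement as before. Take further independent uniform variables $U,U^*$ on $(0,1)$, and put $E=\{U\le h(Y),\ U^*\le h(Y^*)\}$. Exchanging $(Y,U)$ with $(Y^*,U^*)$ gives Equation 4.

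Given $\mathbf R=\mathbf r$, the pattern $Y^*$ is an ordered sample without replacement. So the proposal again has law $\Pr(\tilde{\mathbf R}=\cdot\mid\mathbf R=\mathbf r,E)$, and $\Pr(E\mid\mathbf R=\mathbf r)=\kappa D_g(\mathbf r)$ with $\kappa=\mathbb E\,h(Y)>0$. Every possible proposal $\mathbf s$ lies in $S$, by the condition on $h$. It also has $D_g(\mathbf s)>0$, because the inserted balls can be drawn again. Equation 5 and the rest of Section A.1 now apply with $g$ in place of $(i,j)$. ∎

For wins, draws and losses, take $m_i=m_j=2$ and all other $m_k=0$. Let $h=0$ unless the two players' first balls differ and their second balls differ. In that case let $h=a_x\in(0,1]$, where $x$ is the number of green balls of player $i$. The real outcome $x\in\{0,1,2\}$ then has probability proportional to

$$a_x\binom2x\,[\pi_i(1-\pi_j)]^x\,[(1-\pi_i)\pi_j]^{2-x},$$

which is the three-outcome model in Appendix B of Bolsinova et al. (2022).
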